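# Support of the augmented Turnbull estimator in GLMs with an interval-censored covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turnbull's estimator places all its mass on the innermost intervals of an interval-censored sample. When the censored variable is a covariate in a generalized linear model, the argument behind this reduction fails, and the GELc estimator of Toloba, Langohr and Gómez Melis therefore works on a larger, augmented partition. In this article, we ask whether the added intervals ever receive mass. For normal, binomial and Poisson responses and continuously distributed visits, we prove that almost surely their masses are all exactly zero once the sample is large enough. For the gamma model with log link and a regular visit process, there is a sharp threshold. Let $\rho$ be the largest factor by which the mean response can grow across a censoring interval, starting from a visit. If $\rho<5/2$, no added interval receives mass, with probability tending to one. If $\rho>5/2$, then $n^{(2\rho-5)/(6\rho-6)+o(1)}$ of them do, with asymptotic probability at least one half.

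## 1 Introduction

A variable that is monitored at periodic visits is known only to lie between two of them. Such a variable may be needed as a covariate. In the ACTG359 trial, for instance, the time elapsed since the failure of an antiretroviral therapy was interval-censored, and its effect on viral load was of interest (Gómez et al., 2003).

Nonparametric methods for interval-censored data start from a reduction due to Peto (1973) and Turnbull (1976). The maximum likelihood estimator can put mass only on intervals in which an observed left endpoint is immediately followed by a right endpoint. Mass placed anywhere else can be moved so that no likelihood contribution decreases and one increases. Related reductions are known for truncated data (Frydman, 1994; Hudgens, 2005), bivariate censored data (Maathuis, 2005) and Laplace mixtures (Xiong et al., 2026). All of them are deterministic and hold for every sample.

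The argument breaks down for a covariate, because moving mass also changes the fitted density of every response whose interval contains it. Gómez et al. (2003) take the covariate to have finite support. Sizelove et al. (2024) describe it by a Cox model and develop likelihood inference for a linear regression. Toloba et al. (2026) treat generalized linear models (GLMs) with an unspecified covariate distribution. Their GELc estimator allows mass on all the intervals between consecutive observed endpoints, which they call the augmented Turnbull intervals. In their simulations with $n=500$ there are about 900 such intervals, and mean fitting times reach three hours. To our knowledge, it has not been asked whether the added intervals are used.

In this article, we show that Turnbull's reduction returns for a statistical reason. Under a correctly specified model, the changes in the response densities nearly cancel, and what remains is outweighed by the contribution of a single endpoint. This works for normal, binomial and Poisson responses. A gamma response can make that contribution polynomially small, and we locate the effect size at which the reduction fails.

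Section 2 sets out the model and assumptions, and Section 3 derives a necessary condition for an added interval to receive mass. Sections 4 and 5 contain the two main theorems. Section 6 gives examples and Section 7 discusses limitations. The proofs are collected in Appendix A.

## 2 Notation and model specification

Let $Y$ be the response, $\boldsymbol X$ a vector of fully observed covariates and $Z$ the censored covariate, whose support is rescaled to $\Omega=[0,1]$. We consider four GLMs with linear predictor $\alpha+\boldsymbol\beta^\top\boldsymbol X+\gamma Z$: normal with identity link, binomial with logit link, and Poisson and gamma with log link. The parameter is $\theta=(\alpha,\boldsymbol\beta,\gamma,\phi)$, where the dispersion $\phi>0$ is omitted if known.

Put $V=(Y,\boldsymbol X)$. We write $f_\theta(v|z)$ for the conditional density of $Y$, and $\nu$ for the product of its dominating measure and the law of $\boldsymbol X$. A prime denotes a derivative in $z$ and a dot a derivative in $\theta$. The true parameter is $\theta_0$, and $W_0$ is the true distribution function of $Z$.

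**Assumption 1.** The parameter space $\Theta$ is compact and convex, with $\theta_0$ in its interior. The vector $\boldsymbol X$ is bounded, has a nonsingular covariance matrix, and is independent of $Z$.

Independence of the covariates is part of the GELc model.

**Assumption 2.** Each subject has between $1$ and $K$ visits in $(0,1)$, independent of $(V,Z)$. They cut $\Omega$ into *gaps* $(l,r]$, the first of which is closed at $0$. We observe the gap $J=\lfloor L,R\rfloor$ containing $Z$. The visits have a bounded intensity $g$, and the intensity of the observed endpoints is bounded away from zero on $(0,1)$.

Here an intensity is the density of an expected counting measure. Visits may be arbitrarily close to each other, as happens with $K$ independent uniform visits.

**Assumption 3.** On $(0,1)$, $W_0$ has a density bounded away from zero and infinity. Atoms at $0$ and $1$ are allowed.

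The data are $n$ independent copies $(V_i,J_i)$ of $(V,J)$, each with likelihood contribution
$$p_{\theta,W}(v,J)=\int_J f_\theta(v|z)\,dW(z).$$

## 3 The GELc estimator and its gradient function

Let $0=t_0<t_1<\dots<t_m=1$ be the observed endpoints, with $0$ counted as a left endpoint and $1$ as a right endpoint. Almost surely, each interior $t_j$ belongs to exactly one observation. The augmented Turnbull intervals are $I_j=\lfloor t_{j-1},t_j\rfloor$. We call $I_j$ a *Turnbull interval* if $t_{j-1}$ is a left endpoint and $t_j$ a right endpoint, and an *added interval* otherwise.

As in Toloba et al. (2026), the mass $w_j$ is spread uniformly over $I_j$. This gives the loglikelihood
$$\ell(\theta,\boldsymbol w)=\sum_{i=1}^n\log\sum_{j:\,I_j\subseteq J_i}w_jC_{ij}(\theta),\qquad C_{ij}(\theta)=\frac1{|I_j|}\int_{I_j}f_\theta(V_i|z)\,dz .$$
The GELc estimator $(\hat\theta,\hat{\boldsymbol w})$ is any global maximizer over $\Theta$ and the simplex. The corresponding distribution function $\widehat W_n$ is the augmented Turnbull estimator. We use these definitions, but none of the theorems of that paper. We say that $I_j$ is *charged* if $\hat w_j>0$, and we study
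$$N_n=\text{the number of charged added intervals}.$$

Write $\hat p_i=p_{\hat\theta,\widehat W_n}(V_i,J_i)$ and define the gradient function
$$D(z)=\frac1n\sum_{i=1}^n\mathbf 1\{z\in J_i\}\frac{f_{\hat\theta}(V_i|z)}{\hat p_i}.$$
Let $D_j$ be its average over $I_j$. The Kuhn–Tucker conditions (Lindsay, 1983; Gentleman and Geyer, 1994) are
$$D_j\le1\ \text{ for all } j,\qquad D_j=1\ \text{ if } I_j \text{ is charged}.\tag{1}$$

Inside each $I_j$, the function $D$ has a derivative $D'$, obtained by replacing $f_{\hat\theta}$ with $f'_{\hat\theta}$ in the numerator. At an interior endpoint $t_j$ of observation $i$, it jumps by $\hat\xi_j/n$, where
$$\hat\xi_j=\pm f_{\hat\theta}(V_i|t_j)/\hat p_i ,$$
with the plus sign for a left endpoint. Let $\Lambda_j$ be the piecewise linear function equal to $1$ at $t_j$ and to $0$ at the other endpoints. Then
$$d_j:=n(D_{j+1}-D_j)=\hat\xi_j+n\int\Lambda_j(z)D'(z)\,dz.\tag{2}$$

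Suppose that an added interval $I_j$ is charged. By (1), either $t_j$ is a left endpoint and $d_j\le0$, or $t_{j-1}$ is a right endpoint and $d_{j-1}\ge0$. In both cases the integral in (2) must offset the jump. Hence $I_j$ has an endpoint $t_k\in(0,1)$ with
$$|\hat\xi_k|\le n\,\max_j|I_j|\,\sup_z|D'(z)|.\tag{3}$$
Without a response we have $D'=0$, so (3) is impossible. This is Turnbull's reduction.

## 4 Normal, binomial and Poisson responses

**Theorem 1.** *Consider the normal, binomial or Poisson model under Assumptions 1 to 3. For every $k>0$, with probability $1-O(n^{-k})$, every maximizer of $\ell$ gives mass zero to every added interval. In particular, almost surely $N_n=0$ for all large $n$.*

The proof is given in Appendix A.2. Since $\int f'_\theta\,d\nu=0$, the derivative $D'$ tends to zero at a polynomial rate, whereas the smallest jump is $n^{-o(1)}$.

On the event in the theorem, maximizing $\ell$ over the Turnbull intervals alone gives exactly the same set of maximizers, for both $\theta$ and $\boldsymbol w$. No two Turnbull intervals are adjacent, so at most $(m+1)/2$ masses remain. The responses still affect the values of these masses through $C_{ij}$.

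## 5 A sharp threshold for gamma responses

The gamma model needs a finer analysis, for which we take a regular design.

**Assumption 4.** $W_0$ has atoms at $0$ and $1$. Consecutive visits are at least $s_0>0$ apart. The first and last visits have Lipschitz densities $h_0$ and $h_1$ on $(0,1)$. Pairs of consecutive visits have an intensity $h(l,r)$ that is Lipschitz on $0<l<r<1$.

The first two conditions keep the probability of every gap away from zero. The atoms may represent unexposed subjects and a capped exposure.

Let $\Delta$ be the essential supremum of $R-L$ on the event $\{L>0\}$ if $\gamma_0\ge0$, and on $\{R<1\}$ if $\gamma_0<0$. Thus $\Delta$ is the greatest length of a gap whose low-mean end is a visit. Put
$$\rho=\exp(|\gamma_0|\Delta).$$

**Theorem 2.** *Consider the gamma model under Assumptions 1 to 4.*

*(i) If $\rho<5/2$, then $\Pr(N_n=0)\to1$.*

*(ii) If $\rho>5/2$, let $\omega=(2\rho-5)/(6\rho-6)$. For every $\epsilon>0$,*
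$$\Pr(N_n\le n^{\omega+\epsilon})\to1\qquad\text{and}\qquad\liminf_{n\to\infty}\Pr(N_n\ge n^{\omega-\epsilon})\ge\tfrac12 .$$

The threshold does not depend on $\alpha$, $\boldsymbol\beta$, $\phi$ or $W_0$.

The proof occupies Appendices A.3 to A.5. Informally, three orders of magnitude explain the result:

- About $n^{1/3}$ intervals are candidates for receiving mass.
- The derivative $D'$ is of order $n^{-1/2}$.
- A fraction of about $x^{1/(\rho-1)}$ of the jumps are smaller than $x$. They come from large responses, which are very unlikely at the low-mean end of their gap.

By (3), one then expects $n^{1/3-1/(2\rho-2)}=n^\omega$ charged added intervals. The probability one half appears because $D'$ must also have the appropriate sign, and $\sqrt nD'(z)$ has a centred normal limit.

## 6 Illustrative examples

### 6.1 Failure in a small sample

Take $J_1=[0,2/3]$ and $J_2=(1/3,1]$, so that $I_2=(1/3,2/3]$ is the only Turnbull interval. Fix a logistic model with $\alpha=0$ and $\gamma=3$, and let $y_1=0$. Then $C_{11}\approx0.380$ and $C_{12}\approx0.186$. At $\boldsymbol w=(0,1,0)$ we get $D_1=C_{11}/(2C_{12})>1$. For this $\theta$, an added interval must therefore be charged.

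### 6.2 Size of the threshold

For a single uniform visit, $\Delta=1$. The threshold is then crossed when the mean response varies by a factor of $2.5$ over the range of $Z$.

In the original units of $Z$, the critical gap length is $\log(2.5)/|\gamma_0|$. For the gamma effects $0.02$ and $-0.05$ simulated by Toloba et al. (2026), it is about $46$ and $18$, respectively. Their design does not satisfy our assumptions, so these figures only indicate that the threshold lies in a realistic range.

## 7 Discussion

In this paper, we determined when the added intervals of the GELc estimator matter in large samples. The results suggest fitting the model on the Turnbull intervals first and then evaluating (1) on the added ones. If (1) holds, the masses are optimal for the current $\theta$. Otherwise the offending intervals can be brought in. This check should be kept in practice, because our bounds do not say how large $n$ must be.

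The theorems concern global maximizers, a correctly specified model and continuously distributed visits. They do not cover exact observations or fixed detection limits. For the gamma model, we have not settled the case $\rho=5/2$, identified the limit of $\Pr(N_n>0)$ above the threshold, or removed Assumption 4.

Finally, the cancellation in $D'$ relies on the model being correct. It would be worth studying whether $D'$, or the mass on the added intervals, can serve as a diagnostic of misspecification.

## Appendix A

### A.1 Conventions and a preliminary rate

The positive constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Borrowing a notation from random matrix theory, we write $U\prec\tilde U$ or $U=O_\prec(\tilde U)$ if, for every $\delta>0$, $|U|\le n^\delta\tilde U$ w.o.p. The bound is required to hold simultaneously for all maximizers and all values of any free index.

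Let $H$ be the expected counting measure of the gaps, so that $H\{J\ni z\}=1$ for each $z$. Then $p_{\theta,W}$ is a density with respect to $\mu=\nu\otimes H$. We write $p_0$ and $\hat p$ for the true and fitted densities, $P$ and $\mathbb P_n$ for the true and empirical laws, and $f=f_{\theta_0}$. Functions named $e$, $\chi$ or $\eta$ are defined on $(0,1)$ and set to zero at $0$ and $1$. Put $\hat e=\widehat W_n-W_0$.

For $e=W-\tilde W$, integration by parts gives
$$p_{\theta,W}-p_{\theta,\tilde W}=f_\theta(v|r)e(r)-f_\theta(v|l)e(l)-\int_Jf'_\theta(v|z)e(z)\,dz.\tag{A.1}$$
The value of any function $e$ at a visit is the sum of $e(r)-e(l)$ over the preceding gaps. Since observed endpoints are visits, $g\ge c$, and therefore
$$\|e\|_k^k\le C\int|e(r)-e(l)|^k\,dH,\qquad k=1,2.\tag{A.2}$$

There is a function $M(v)\ge1$ that bounds the derivatives of orders one to three of $\log f_\theta(v|z)$ in $(\theta,z)$, and that satisfies $\int\exp(cM)\sup_{\theta,z}f_\theta\,d\nu<\infty$. In the four models, take multiples of $1+y^2$, $1$, $1+y$ and $1+y+|\log y|$, respectively. Union bounds and Assumption 2 give
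$$\max_iM(V_i)\le\log^2n\ \text{ w.o.p.},\qquad\max_j|I_j|\prec n^{-1}.\tag{A.3}$$
In particular $|D'|\le D\log^2n$, and (1) yields
$$D(z)-D_j\prec n^{-1}\ \text{ for } z\in I_j,\qquad D'\prec1.\tag{A.4}$$

**Lemma A.1.** *In all four models, w.o.p., $\|\hat p-p_0\|_1\le Cn^{-1/5}$, and $\widehat W_n$ belongs to the class $\mathcal W_n$ of distributions that give mass at least $c|A|$ to every interval $A\subseteq\Omega$ with $|A|\ge n^{-1/20}$.*

*Proof.* Spreading the $W_0$-mass of each $I_j$ uniformly changes the $i$th loglikelihood contribution by at most $M(V_i)\max_j|I_j|$. So, for every $\delta>0$,
$$n\mathbb P_n\log(\hat p/p_0)\ge-n^\delta\quad\text{w.o.p.}\tag{A.5}$$
By (A.1), with $F=CM\sup_{\theta\in\Theta,z\in J}f_\theta$,
$$|p_{\theta,W}-p_{\tilde\theta,\tilde W}|\le F\,\{|\theta-\tilde\theta|+|e(l)|+|e(r)|+\|e\|_1\}.\tag{A.6}$$
Distribution functions are covered by $\exp(C/\epsilon)$ brackets of $L^2$-size $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The model is thus covered by $\exp(C/\epsilon)$ brackets of $L^1(\mu)$-size $\epsilon$. Its Hellinger bracketing entropy therefore satisfies $\mathcal H(x)\le C/x^2$.

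We use Theorem 1 of Wong and Shen (1995). It states that, for universal constants $c_1,\dots,c_4$ and large $n$, the condition
$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H^{1/2}(x/c_3)\,dx\le c_4\sqrt n\,\epsilon^2$$
implies the following. With probability at least $1-4\exp(-c_2n\epsilon^2)$, every density of the model at Hellinger distance at least $\epsilon$ from $p_0$ has loglikelihood ratio below $-c_1n\epsilon^2$. Taking $\epsilon=n^{-1/5}$ and using (A.5) proves the first claim.

Integrating out $v$ and using (A.2) gives $\|\hat e\|_1\le C\|\hat p-p_0\|_1$. For $A=(t,t+3s)$, the $\widehat W_n$-mass of $A$ is at least
$$\frac1s\int_t^{t+s}\{\widehat W_n(z+2s)-\widehat W_n(z)\}\,dz\ge cs-\|\hat e\|_1/s .$$
This proves the second claim. ∎

On an interval of length $1/M$, the density $f_\theta(v|\cdot)$ varies by a bounded factor. Hence, for $W\in\mathcal W_n$ and $s\ge n^{-1/20}$,
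$$p_{\theta,W}(v,J)\ge cs\sup_{z\in J}f_\theta(v|z)\qquad\text{if }|J|\ge s\text{ and }M(v)\le1/s.\tag{A.7}$$

### A.2 Proof of Theorem 1

Consider the functions
$$q_z=\mathbf 1\{z\in J\}f_\theta(v|z)/p_{\theta,W},\qquad q'_z=\mathbf 1\{z\in J\}f'_\theta(v|z)/p_{\theta,W}.$$
A hat indicates evaluation at $(\hat\theta,\widehat W_n)$, so that $D(z)=\mathbb P_n\hat q_z$ and $D'(z)=\mathbb P_n\hat q'_z$.

Let $s=n^{-1/20}$ and $G=\{|J|\ge s,\ M\le1/s\}$. For $W\in\mathcal W_n$, (A.7) shows that $q_z\mathbf 1_G$ and $q'_z\mathbf 1_G$ are bounded by $Cs^{-2}$. By (A.1) and (A.7), replacing $(z,\theta,W)$ with another such triple changes them by at most
$$Cs^{-4}\big[|z-\tilde z|+\mathbf 1\{\text{an interior endpoint of }J\text{ lies between }z\text{ and }\tilde z\}+|\theta-\tilde\theta|+|e(l)|+|e(r)|+\|e\|_1\big].$$
They are therefore covered by $\exp(Cs^{-5})$ brackets of $L^1(P)$-size $s$. By Hoeffding's inequality, each bracket function has empirical deviation above $s$ with probability at most $2\exp(-cns^6)$. Since $ns^6=n^{7/10}$ and $s^{-5}=n^{1/4}$, the deviation is $O(s)$ over the whole class, w.o.p.

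Moreover, $s^{-2}\|\hat p-p_0\|_1=O(s)$ by Lemma A.1. Thus, uniformly in $z$,
$$\mathbb P_n(\hat q_z\mathbf 1_G)=\int_G\hat q_z\hat p\,d\mu+O(s),\qquad\mathbb P_n(\hat q'_z\mathbf 1_G)=\int_G\hat q'_z\hat p\,d\mu+O(s).$$
Over the whole space, these two integrals equal $1$ and $0$. The complement of $G$ contributes $O(s)$ to each. Indeed, $M$ has an exponential moment, and a gap shorter than $s$ that contains $z$ requires a visit within $s$ of $z$. Hence
$$\mathbb P_n(\hat q_z\mathbf 1_G)=1+O(s),\qquad\mathbb P_n(\hat q'_z\mathbf 1_G)=O(s).$$

The optimality conditions now control the remaining observations. By (1) and (A.4), $D\le1+O(s)$, so $\mathbb P_n(\hat q_z\mathbf 1_{G^c})=O(s)$. Since $|\hat q'_z|\le M\hat q_z$, we conclude that $D'\prec n^{-1/20}$. The right side of (3) is therefore $O_\prec(n^{-1/20})$.

In the three models, $|\partial_z\log f_\theta|\le C(1+|y|)$. As $\hat p\le\sup_zf_{\hat\theta}$, we obtain
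$$|\hat\xi_k|\ge\exp\{-C(1+\max_i|Y_i|)\}.$$
The moment generating function of $|Y|$ is finite everywhere, so $1/|\hat\xi_k|\prec1$. Thus (3) fails for every $k$, w.o.p. The last assertion follows from the Borel–Cantelli lemma. ∎

### A.3 Expansions in the gamma model

From now on we consider the gamma model under Assumptions 1 to 4. The functions $q_z$, $q'_z$ and the score $S=\int_J\dot f\,dW_0/p_0$ are evaluated at the true parameters unless they carry a hat. Every gap has $W_0$-mass at least $c$. Treating $|J|\ge1/M$ and $|J|<1/M$ separately gives
$$\sup_{z\in J}f(v|z)\le CM(v)\,p_0(v,J).\tag{A.8}$$

**Lemma A.2.** $|\hat\theta-\theta_0|+\|\hat e\|_2\prec n^{-1/3}$.

*Proof.* Suppose $p_{\theta,W_0}=p_0$. Summing over the gaps that precede a visit gives $\int_{[0,t]}(f_\theta-f)\,dW_0=0$ for almost all $(t,v)$. So $f_\theta=f$ and $\theta=\theta_0$. In the same way, $b^\top S=0$ implies $b^\top\dot f=0$, and hence $b=0$.

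The map $\theta\mapsto p_{\theta,W_0}$ is continuously differentiable into $L^1(\mu)$. Compactness then gives $|\theta-\theta_0|\le C\|p_{\theta,W_0}-p_0\|_1$. Combining this with (A.6) and (A.2),
$$|\hat\theta-\theta_0|\le C\|\hat p-p_0\|_1 .$$

We may therefore replace $\Theta$ by a ball of small fixed radius $\epsilon_0$ around $\theta_0$. By (A.8), $F\le CM^2\exp(\epsilon_0M)p_0$, so $\int F^2/p_0\,d\nu$ is bounded uniformly in $J$. By (A.6), the densities $(p_{\theta,W}+p_0)/2$ then have Hellinger bracketing entropy at most $C/x$. By concavity, $(\hat p+p_0)/2$ also satisfies (A.5). The theorem of Wong and Shen shows that its Hellinger distance from $p_0$ is $O_\prec(n^{-1/3})$.

This bounds $\|\hat p-p_0\|_1$, and hence $|\hat\theta-\theta_0|$. Integrating out $v$ does not increase the Hellinger distance, and the resulting densities are at most one. So (A.2) bounds $\|\hat e\|_2$. ∎

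**Empirical sums.** Call a function $\psi$ *elementary* if it is a product of at most five factors of the forms
$$\mathbf 1\{L\in A\},\quad\mathbf 1\{R\in A\},\quad\frac{\mathbf 1\{z\in J\}\partial f(v|z)}{p_0},\quad\frac{\partial f(v|L)}{p_0},\quad\frac{\partial f(v|R)}{p_0},\quad\frac{\int_J\partial f\,dW_0}{p_0}.$$
Here $A$ is an interval and $\partial$ is a partial derivative in $(\theta,z)$ of order zero, one or two. By (A.8), these functions have envelope $CM^C$. Placing $z$ and the ends of $A$ on a grid covers them by $n^C$ brackets of $L^2(P)$-size $1/n$. Bernstein's inequality, after truncation at $M\le\log^2n$, gives
$$n(\mathbb P_n-P)\psi\prec(nP\psi^2)^{1/2}+1\tag{A.9}$$
uniformly over elementary functions and differences of two of them.

Let $\|\chi\|_{BV}$ be the supremum norm plus the total variation. Uniformly over elementary $\psi$, functions with $\|\chi\|_{BV}\le C$, and intervals $A\subseteq(0,1)$,
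$$\begin{aligned}n(\mathbb P_n-P)\{\psi\chi(L)\}&\prec(n\|\chi\|_1)^{1/2}+1,\\ n(\mathbb P_n-P)\{\psi\mathbf 1\{R\in A\}\chi(L)\}&\prec(n|A|\,\|\chi\|_1)^{1/2}+1,\end{aligned}\tag{A.10}$$
and likewise with $L$ and $R$ exchanged.

To see this, write the left side as $\int\chi\,d\Xi$ for a signed measure $\Xi$ on $(0,1)$. For intervals $\tilde A$, (A.9) bounds $\Xi(\tilde A)$ by $(n|\tilde A|)^{1/2}+1$ in the first case and by $(n|A||\tilde A|)^{1/2}+1$ in the second. Cut $(0,1)$ into equal blocks of length comparable to $\|\chi\|_1+1/n$. By summation by parts, a block contributes at most $(\inf|\chi|+2\operatorname{var}\chi)\sup_{\tilde A}|\Xi(\tilde A)|$, with all three quantities taken within the block. The first factors have a bounded sum, which proves (A.10).

**Marked endpoints.** For an interior endpoint $t_j$, let $\xi_j=\pm f(V|t_j)/p_0$ be the jump at the true parameters. Let $t_j^*$ be the other endpoint of the same observation, and $\xi_j^*$ the analogous signed quantity there.

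Gaps with left endpoint $t$ have intensity $H_t^+(dr)=h(t,r)\,dr+h_1(t)\delta_1(dr)$. Gaps with right endpoint $t$ have intensity $H_t^-(dl)=h(l,t)\,dl+h_0(t)\delta_0(dl)$. Both have total mass $g(t)$. An endpoint at $t$, marked by its observation, has intensity
$$Q_t=p_0\cdot\{\nu\otimes(H_t^++H_t^-)\}.$$
Left and right endpoints each have $Q_t$-mass at least $c$. Moreover,
$$Q_t\xi=g(t)-g(t)=0,\qquad c\le a(t):=Q_t\xi^2\le C,$$
where the bounds follow from the Cauchy–Schwarz inequality and (A.8). For $\chi\ge0$ with $\|\chi\|_{BV}\le C$, (A.9) and (A.10) give
$$\sum_{t_j\in A}\xi_j\prec(n|A|)^{1/2}+1,\qquad\sum_{t_j\in A}\chi(t_j)\prec n\!\int_A\!\chi+1,\qquad\sum_{t_j\in A}\chi(t_j^*)\prec n|A|\,\|\chi\|_1+1.\tag{A.11}$$
They also show that w.o.p., whenever $n|A|\ge n^\delta$, the number of endpoints of each type in $A$ and the sum $\sum_{t_j\in A}\xi_j^2$ lie between $cn|A|$ and $Cn|A|$.

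**Linearization.** For $u=(b,e)\in\mathbb R^{\dim\theta}\times L^2(0,1)$, define
$$Bu=b^\top S+\frac{f(v|R)e(R)-f(v|L)e(L)}{p_0}-\int q'_z\,e(z)\,dz.$$
This is a bounded map into $L^2(P)$. A norm of $u$ means $|b|$ plus that norm of $e$. By (A.9) and (A.10), for $\|u\|_{BV}\le C$,
$$(\mathbb P_n-P)(\psi Bu)\prec(\|u\|_1/n)^{1/2}+1/n,\qquad\psi\in\{1,q_z,q'_z,S\}.\tag{A.12}$$
Put $\hat u=(\hat\theta-\theta_0,\hat e)$ and $\mathcal E=|\hat e(L)|+|\hat e(R)|+n^{-1/3}$. Taylor's formula, (A.1), (A.8), (A.11) and Lemma A.2 give, at the sample points,
$$\hat p/p_0-1=B\hat u+O_\prec(n^{-1/3}\mathcal E),\qquad B\hat u\prec\mathcal E,\qquad\mathbb P_n\mathcal E^2\prec n^{-2/3}.\tag{A.13}$$

Finally, let $\eta(t)=\min[1,\ n^{-1/3}+\{nt(1-t)\}^{-1/2}]$. Note that $\|\eta\|_2\le Cn^{-1/3}$.

**Lemma A.3.** *The following bounds hold.*

*(i) At the sample points, $\hat p/p_0\prec1$ and $p_0/\hat p\prec1$. In particular, $\hat\xi_j\prec|\xi_j|$ and $\xi_j\prec|\hat\xi_j|$.*

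*(ii) $\hat e(t)\prec\eta(t)$.*

*(iii) $d_j-\xi_j\prec\eta(t_j)+\eta(t_j^*)$.*

*(iv) $D(z)-1\prec n^{-2/3}$ on $\Omega$.*

*Proof.* (i) The first bound follows from (A.13). For $|J|\ge1/\log^2n$, the second follows from (A.7). A shorter gap contains $0$ or $1$, and $f_{\hat\theta}$ varies on it by a bounded factor. By symmetry, it suffices to show that $1/\widehat W_n(t_k)\prec1$, where $t_k\prec1/n$ is the smallest right endpoint.

Let $I_{\bar k}$ be the first charged interval with $\bar k>k$. By Lemma A.1, $t_{\bar k-1}\le2n^{-1/20}$. By (1), (2) and (A.4),
$$0\le\sum_{j=k}^{\bar k-1}d_j=\sum_{j=k}^{\bar k-1}\{\hat\xi_j+O_\prec(1)\}.$$
A left endpoint in this sum belongs to a gap of length at least $c$, so $\hat\xi_j\prec1$. A right endpoint belongs to the gap $[0,t_j]$, whose fitted mass is $\widehat W_n(t_k)$, so $\hat\xi_j\le-c/\widehat W_n(t_k)$. The sum begins with a right endpoint. By the counting bounds after (A.11), every run of left endpoints has $O_\prec(1)$ members. Hence $1/\widehat W_n(t_k)\prec1$.

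(ii) By (i) and (A.13), $\hat q'_z-q'_z\prec\mathcal E$. Since $Pq'_z=0$, this gives $D'\prec n^{-1/3}$. Let $\sigma_j$ be the value of $p_0/\hat p$ at the observation with endpoint $t_j$. From (2), (A.13) and the identity $\sigma_j=1-\sigma_j(\hat p/p_0-1)$,
$$d_j=\xi_j+\sigma_j\xi_j^2\,\hat e(t_j)+O_\prec\big(|\hat e(t_j^*)|+n^{-1/3}\big).\tag{A.14}$$

Suppose that $x=\hat e(t)\ge n^\delta\eta(t)$ for some $t$. Since $x\le1$, the definition of $\eta$ gives
$$n\min(x,1-t)\ge\eta(t)^{-2}\ge n^{2\delta}.$$
Let $I_k$ be the last charged interval with $t_{k-1}<t$, so that $\widehat W_n(t_k)\ge\widehat W_n(t)$. For small $c$, we have $\hat e\ge x/2$ on $A=[t_k,\,t+c\min(x,1-t)]$, and $n|A|\ge c\,\eta(t)^{-2}/2$. By (1), $\sum_{t_j\in A}d_j\le0$. Summing (A.14) and using (i) and (A.11), we find
$$x\,n|A|\prec(n|A|)^{1/2}+n^{2/3}|A|.$$
Thus $x\prec\eta(t)$, which contradicts the choice of $x$. Negative values of $\hat e$ are treated by reflection.

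(iii) Combine (A.14) with (i) and (ii).

(iv) By (ii), $\widehat W_n$ can be constant only on intervals of length $O_\prec(n^{-1/3})$. Every $I_j$ is therefore within that distance of a charged interval. Sum (iii) over the endpoints in between. By (A.11), $n(D_j-1)\prec n^{1/3}$, and (A.4) completes the proof. ∎

The next two lemmas use the ideas of the smooth functional theory for interval censoring and of its treatment of off-diagonal terms (Groeneboom, 1996; Geskus and Groeneboom, 1997).

**Lemma A.4.** *We have*
$$\hat\theta-\theta_0\prec n^{-1/2},\qquad\int\chi\hat e\prec n^{-1/2}\|\chi\|_{BV},\qquad D'\prec n^{-1/2}.$$
*If $\gamma_0\ne0$, $z_0\in(0,1)$ and $\delta>0$, then the event*
$$\mathcal D_n=\{D'(z)\le-n^{-1/2-\delta}\ \text{ whenever }|z-z_0|\le n^{-\delta}\}$$
*has probability tending to $1/2$.*

*Proof.* *Step 1: the operator $\Gamma=B^*B$.* We have $\int Bu\,p_0\,d\nu=e(r)-e(l)$. The Cauchy–Schwarz inequality and (A.2) give $\|e\|_2\le C\|Bu\|_{L^2(P)}$. The matrix $PSS^\top$ is nonsingular by the proof of Lemma A.2, so $|b|$ satisfies the same bound. Hence $\Gamma$ has a bounded inverse.

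The function component of $B^*\psi$ is $t\mapsto-Q_t(\xi\psi)-P(q'_t\psi)$. That of $\Gamma u$ is therefore
$$a(t)e(t)+b^\top k_0(t)+\int k(t,s)e(s)\,ds,\tag{A.15}$$
where $k_0(t)=-Q_t(\xi S)-P(q'_tS)$ and
$$k(t,s)=k_1(t,s)+Q_t(\xi q'_s)+Q_s(\xi q'_t)+P(q'_tq'_s).$$
Here $k_1$ is symmetric, and for $s<t$,
$$k_1(t,s)=-h(s,t)\int\frac{f(v|s)f(v|t)}{p_0(v,(s,t])}\,d\nu .$$

All these functions are built from $\nu$-integrals of the type just displayed, with $s$ and $t$ in the closure of the gap. By (A.8), their integrands are bounded by $CM^Cp_0$. So are the derivatives of the integrands in $s$, $t$ and the interior ends of the gap. With Assumption 4, it follows that $a$ and $k_0$ are Lipschitz. Each term of $k(\cdot,s)$ is uniformly bounded and uniformly Lipschitz on each side of $s$. Thus $k(\cdot,s)$, $k_1(\cdot,s)$ and $B^*q'_s$ are uniformly bounded in $BV$. Solving (A.15) for the term $a(t)e(t)$ gives
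$$\|\Gamma^{-1}u\|_{BV}\le C\|u\|_{BV}.$$

*Step 2: expansion.* Let $\psi$ be $q_z$, $q'_z$ or $S$. At the sample points, Taylor's formula and Lemma A.3(i) give
$$\hat\psi\,\hat p/p_0=\psi+\dot\psi[\hat u]+O_\prec(\mathcal E^2),\qquad p_0/\hat p=1-B\hat u+O_\prec(\mathcal E^2).$$
In the first two cases, $\dot\psi[u]$ is $\mathbf 1\{z\in J\}b^\top\dot f/p_0$ and $\mathbf 1\{z\in J\}b^\top\dot f'/p_0$. For $S$, it is $Bu$ with $f$ replaced by $\dot f$ in every numerator. In each case $\dot\psi[u]$ has mean zero, because derivatives of $f$ integrate to zero, and it satisfies the bound (A.12) for the same reason as $Bu$. Multiplying the two expansions and averaging,
$$\mathbb P_n\hat\psi=\mathbb P_n\psi-P(\psi B\hat u)+O_\prec(n^{-2/3}).\tag{A.16}$$

Now $\mathbb P_n\hat S=0$ because $\hat\theta$ is interior, and $\mathbb P_n\hat q_z=1+O_\prec(n^{-2/3})$ by Lemma A.3(iv). So, for $\psi=S$ and $\psi=q_z$,
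$$P(\psi B\hat u)=(\mathbb P_n-P)\psi+O_\prec(n^{-2/3}).$$
If $e$ has bounded variation and is right-continuous on $(0,1)$, then $Bu=b^\top S+\int q_z\,de(z)$, where $de$ is the associated signed measure on $[0,1]$ of total mass zero. By linearity,
$$\langle\Gamma u,\hat u\rangle=\mathbb P_nBu+O_\prec(n^{-2/3}\|u\|_{BV})\prec n^{-1/2}\|u\|_{BV}.$$
Together with Step 1, this proves the first two bounds. Taking $u_z=\Gamma^{-1}B^*q'_z$ and using (A.16) for $q'_z$, we get
$$D'(z)=\mathbb P_n(q'_z-Bu_z)+O_\prec(n^{-2/3}),$$
which proves the third.

*Step 3: the sign.* We have $P(q'_z-q'_{z_0})^2\le C|z-z_0|$, and hence $\|u_z-u_{z_0}\|_2\le C|z-z_0|^{1/2}$. By (A.9) and (A.12), uniformly in $|z-z_0|\le n^{-\delta}$,
$$\sqrt n\,D'(z)=\sqrt n\,\mathbb P_n(q'_{z_0}-Bu_{z_0})+o_p(1).$$
The right side has a centred normal limit, and it remains to show that its variance is positive.

Suppose that $q'_{z_0}=B(b,e)$. Integrating against $p_0\,d\nu$ and using (A.2) gives $e=0$. Summing over the gaps that precede a visit then gives
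$$\mathbf 1\{z_0\le t\}f'(v|z_0)=b^\top\int_{[0,t]}\dot f\,dW_0\quad\text{for almost all }(t,v).$$
The right side is continuous at $t=z_0$. So $f'(\cdot|z_0)=0$, which contradicts $\gamma_0\ne0$. ∎

**Lemma A.5.** *Uniformly over intervals $A$ with $|A|\le n^{-1/3+\delta}$ in a compact subset of $(0,1)$,*
$$\sum_{t_j\in A}d_j=\sum_{t_j\in A}\{\xi_j+\xi_j^2\,\hat e(t_j)\}+O_\prec(n^{1/6+\delta}).$$

*Proof.* At each sample point, the function $z\mapsto q'_z$ has $BV$ norm $O_\prec(1)$. So $\int q'_z\hat e(z)\,dz\prec n^{-1/2}$ by Lemma A.4. The same lemma, (2) and the expansion of $p_0/\hat p$ give
$$d_j=\xi_j+\xi_j^2\hat e(t_j)+\xi_j\xi_j^*\hat e(t_j^*)+O_\prec\big(n^{-1/2}+\hat e(t_j^*)^2\big).$$
By (A.11), the remainders sum to $O_\prec(n^{1/6+\delta})$. By (A.10), the third terms sum to
$$n\int_A\int k_1(t,s)\hat e(s)\,ds\,dt+O_\prec(n^{1/6+\delta}).$$
The inner integral is $O_\prec(n^{-1/2})$ by Lemma A.4. ∎

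### A.4 Small jumps and persistence

By reflecting $\Omega$, we may assume $\gamma_0\ge0$. Put $\kappa=1/(\rho-1)\in(0,\infty]$.

**Lemma A.6.** *(i) If $0<\kappa_1<\kappa$, then $Q_t\{|\xi|\le x\}\le Cx^{\kappa_1}$ for all $t$ and $x>0$.*

*(ii) If $\kappa_2>\kappa$, there is a $z_0\in(0,1)$ such that $Q_t\{0<\xi\le x\}\ge x^{\kappa_2}$ for all $t$ near $z_0$ and all small $x$.*

*Proof.* Up to bounded factors, $f(v|z)$ equals $y^{1/\phi_0-1}\exp\{-\lambda(z)y\}$. The rate $\lambda$ depends on $\boldsymbol x$, is bounded away from zero and infinity, and satisfies $\lambda(t)/\lambda(r)=\exp\{\gamma_0(r-t)\}$.

(i) For an interior endpoint $t$ of a gap $\lfloor l,r\rfloor$, we have $\lambda(t)\le\rho\lambda(r)$. Also $p_0\le Cf(v|r)$. Hence
$$\int|\xi|^{-\kappa_1}p_0\,d\nu\le C\int y^{1/\phi_0-1}\exp[-\{1-\kappa_1(\rho-1)\}\lambda(r)y]\,d\nu\le C,$$
and Markov's inequality applies.

(ii) Choose $\rho_1\in(1,\rho)$ and $\kappa_3$ with $1/(\rho_1-1)<\kappa_3<\kappa_2$. By the definition of $\Delta$ and the continuity of $h$ and $h_1$, there is a $z_0$ such that, for $t$ near $z_0$, the gaps with $\lambda(t)\ge\rho_1\lambda(r)$ have $H_t^+$-mass at least $c$. For these gaps, (A.8) gives
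$$p_0\ge f(v|r)/(CM),\qquad\xi\le CM\exp\{-(\rho_1-1)\lambda(r)y\}.$$
Restrict to $0\le\lambda(r)y-\kappa_3\log(1/x)\le1$, where $M\le C\log(1/x)$. For small $x$, we have $\xi\le x$ on this set, and its $Q_t$-mass is at least $x^{\kappa_3}/\log^C(1/x)\ge x^{\kappa_2}$. ∎

The next lemma adapts the martingale and correlation argument of Denisov et al. (2018).

**Lemma A.7.** *Consider a Poisson process of points $(s,x)$ in $[0,T]\times[-\bar x,\bar x]$, where $1\le\bar x\le\sqrt T$, with finite intensity $ds\,\Pi_s(dx)$. Suppose that $c\le\int x^2\,\Pi_s(dx)\le C$. Put*
$$m_s=\int x\,\Pi_s(dx),\qquad\vartheta=\int_0^T|m_s|s^{-1/2}\,ds,$$
*and let $U_t$ be the sum of the marks $x$ up to time $t$. Fix $x_0\in(0,1]$ and $\delta>0$. If $\bar x\vartheta$ is below a sufficiently small constant, then*
$$c\,T^{-1/2-\delta}\le\Pr\Big(\max_{t\le T}U_t\le x_0\Big)\le C\,\bar x\,T^{-1/2}.$$

*Proof.* Let $\tau$ be the first passage time above $x_0$. Put $\pi(t)=\Pr(\tau>t)$ and $\bar\pi=\sup_{t\le T}\sqrt t\,\pi(t)$. Optional stopping gives
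$$G(t):=E[x_0-U_t;\tau>t]=x_0+E[U_\tau-x_0;\tau\le t]-\int_0^tm_s\pi(s)\,ds .$$
So $x_0-\vartheta\bar\pi\le G(t)\le x_0+\bar x+\vartheta\bar\pi$.

For $t\ge\bar x^2$, the variance of $U_t$ is at least $ct$, its cumulant of order $k\ge2$ is $O(t^{k/2})$, and $|EU_t|\le\vartheta\sqrt t$. Comparing second and fourth moments gives $E(x_0-U_t)_+\ge c\sqrt t$.

Both $\mathbf 1\{\tau>t\}$ and $(x_0-U_t)_+$ decrease when a point with positive mark is added, and increase when a point with negative mark is added. By the Harris–FKG inequality (Last and Penrose, 2018, Theorem 20.4), two square-integrable functions with this property have nonnegative covariance. Hence $G(t)\ge c\sqrt t\,\pi(t)$ for $t\ge\bar x^2$. For smaller $t$ we have $\sqrt t\,\pi(t)\le\bar x$. Thus $\bar\pi\le C(\bar x+\vartheta\bar\pi)$, which gives $\bar\pi\le C\bar x$ and proves the upper bound.

It follows that $G(T)\ge x_0/2$. For every even $k$, Hölder's inequality gives $G(T)\le C_k\sqrt T\,\pi(T)^{1-1/k}$. Taking $k$ large proves the lower bound. ∎

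We also need a standard comparison with a Poisson sample. Consider the observations that fall in a set of probability $\pi_0\le1/2$. With respect to the Poisson process of intensity $nP$ on that set, their law has density
$$\Pr\{\operatorname{Poi}(n-n\pi_0)=n-k\}\big/\Pr\{\operatorname{Poi}(n)=n\}\le C\tag{A.17}$$
at configurations of $k$ points. We apply this to the observations with an endpoint in a window inside $(0,1)$ whose length tends to zero. By Assumption 4, each of them has only one endpoint there. In the Poisson sample, the marked endpoints in the window therefore form a Poisson process with intensity $n\,dt\,Q_t$.

### A.5 Proof of Theorem 2

Fix $\delta\in(0,1/100)$. Let $\bar\xi_j$ be $\xi_j$ truncated to $[-n^\delta,n^\delta]$, and put $\zeta_j=n^\delta\{\eta(t_j)+\eta(t_j^*)\}$. By (A.8) and Lemma A.3(iii), w.o.p.,
$$\bar\xi_j=\xi_j\quad\text{and}\quad|d_j-\bar\xi_j|\le\zeta_j\quad\text{for all }j.\tag{A.18}$$
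Moreover,
$$|Q_t\bar\xi|\le C/n,\qquad Q_t\zeta\le Cn^\delta\eta(t),\qquad Q_t\zeta^2\le Cn^{2\delta}\eta(t).$$

**Upper bound.** Suppose that an added interval is charged. By (2), (3) and Lemmas A.3(i) and A.4, w.o.p. it has an endpoint $t_k$ with
$$|\xi_k|\le n^{-1/2+\delta}\tag{A.19}$$
and $|d_k|\le1$. Both $D_k$ and $D_{k+1}$ are then at least $1-1/n$. By (1) and (A.18),
$$\sum_{j=k+1}^{i}(\bar\xi_j-\zeta_j)\le1\ \text{ for all } i>k,\qquad\sum_{j=i}^{k-1}(-\bar\xi_j-\zeta_j)\le1\ \text{ for all } i<k.\tag{A.20}$$
Let $N_n^*$ count the endpoints that satisfy (A.19) and (A.20). Then $N_n\le2N_n^*$ w.o.p., and $N_n^*$ does not involve the estimator.

Condition on an observation with an endpoint at $t$, where $t(1-t)\ge n^{-2/3}$. Put $T=n^{-5\delta}\eta(t)^{-2}$, and keep only the conditions in (A.20) that involve endpoints within $T/n$ of $t$. These endpoints belong to the other $n-1$ observations. Since $T/n\le n^{-5\delta}t(1-t)$, the window lies in $(0,1)$ and $\eta$ varies on it by a bounded factor.

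Apply (A.17) and multiply distances by $n$. The two sides of $t$ become independent. Each satisfies Lemma A.7 with $\bar x=3n^\delta$ and $\vartheta\le Cn^{-3\delta/2}$. The conditional probability of (A.20) is therefore at most $Cn^{7\delta}\eta(t)^2$. For the remaining $t$, we bound it by one. Lemma A.6(i) gives
$$EN_n^*\le Cn^{-\kappa_1(1/2-\delta)}\Big(n^{1/3}+n^{1+7\delta}\!\int\eta^2\Big)\le Cn^{1/3+7\delta-\kappa_1(1/2-\delta)}.$$

If $\rho<5/2$, then $\kappa>2/3$, and the exponent is negative for suitable $\kappa_1$ and $\delta$. This proves (i). If $\rho>5/2$, the exponent can be made arbitrarily close to $1/3-\kappa/2=\omega$. Markov's inequality then proves the first statement of (ii).

**Lower bound.** Let $\rho>5/2$. Take $\kappa_2>\kappa$ and $z_0$ as in Lemma A.6(ii). Call an endpoint $t_j$ with $|t_j-z_0|\le n^{-\delta}/2$ a *peak* if the following conditions hold:

(a) $0<\xi_j\le n^{-1/2-2\delta}$.

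(b) $t_j-t_{j-1}\ge1/n$.

(c) With $\tilde\zeta_i=\zeta_i\mathbf 1\{|t_i-t_j|\le n^{-5/12}\}$, the sums
$$\sum_{i=j+1}^{k}(\bar\xi_i+\tilde\zeta_i)\quad(k>j),\qquad\sum_{i=k}^{j-1}(-\bar\xi_i+\tilde\zeta_i)\quad(k<j)$$
are negative whenever $|t_k-t_j|\le n^{-1/3+\delta}$.

A peak is a left endpoint, so $I_j$ is an added interval.

*Step 1: w.o.p., if $\mathcal D_n$ occurs, then $I_j$ is charged for every peak $t_j$.* Let $k$ be the first index with $\widehat W_n(t_k)\ge W_0(t_j)$. Then $I_k$ is charged, so $D_k=1$. By Lemma A.3(ii), $I_k$ lies within $n^{-1/3+\delta}$ of $t_j$. We show that $k=j$.

Suppose that $k\ge j+2$. Then
$$\sum_{i=j+1}^{k-1}d_i=n(D_k-D_{j+1})\ge0 .$$
If $t_{k-1}-t_j\le n^{-5/12}$, this contradicts (A.18) and (c). Otherwise, at least $cn^{7/12}$ terms of the sum have $\tilde\zeta_i\ge n^{-1/3}$. Also, $\hat e(t_i)\le0$ for $j<i<k$, by the choice of $k$. Lemma A.5 and (c) then give
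$$\sum_{i=j+1}^{k-1}d_i\le\sum_{i=j+1}^{k-1}\xi_i+n^{1/6+2\delta}\le-cn^{1/4}+n^{1/6+2\delta}<0,$$
which is again a contradiction.

Suppose that $k\le j-1$. Then $\sum_{i=k}^{j-1}d_i=n(D_j-D_k)\le0$, while $\hat e(t_i)\ge0$ for $k\le i<j$. The same two cases, with the second sum in (c), show that $\sum_{i=k}^{j-1}d_i>0$.

Hence $k\in\{j,j+1\}$. Finally, (2), (a), (b) and Lemma A.3(i) give, on $\mathcal D_n$,
$$d_j\le n^{-1/2-3\delta/2}-\tfrac12n^{-1/2-\delta}<0 .$$
So $D_{j+1}<1$, and $k=j$.

*Step 2: there are many peaks.* We first work with the Poisson sample. By Lemma A.6(i) and $Q_t\zeta\to0$, there is an $x_0\in(0,1]$ such that both sets $\{\pm\bar\xi+\zeta\le-2x_0\}$ have $Q_t$-mass at least $c$ for $t$ near $z_0$.

Insert an endpoint at $t$ and consider one side of it. With probability at least $c$, there is exactly one endpoint within distance $2/n$ on that side, it is at distance at least $1/n$, and its summand in (c) is at most $-2x_0$. To the endpoints beyond distance $2/n$, apply Lemma A.7 with
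$$T=n^{2/3+\delta},\qquad\bar x=3n^\delta,\qquad\vartheta\le Cn^{\delta-1/3}\,n^{7/24}=Cn^{\delta-1/24}.$$
Their partial sums stay at most $x_0$ with probability at least $cT^{-1/2-\delta}$. By independence, (b) and (c) hold with probability at least $cn^{-2/3-3\delta}$. By Mecke's formula and Lemma A.6(ii), peaks therefore have intensity at least
$$c\,n^{1/3-3\delta-\kappa_2(1/2+2\delta)}.$$

Two peaks $t_j<t_k$ cannot lie within $n^{-1/3+\delta}$ of each other. If $k=j+1$, condition (c) at $t_j$ contradicts (a) at $t_k$. If $k>j+1$, the two conditions (c) give opposite signs to $\sum_{i=j+1}^{k-1}\bar\xi_i$.

Cut the range of the peaks into blocks of length $n^{-1/3+\delta}$ and keep every third block. The numbers of peaks in the retained blocks are independent Bernoulli variables, and their means sum to at least
$$c\,n^{1/3-4\delta-\kappa_2(1/2+2\delta)}.$$
We may assume $\epsilon<\omega$. For $\kappa_2$ close to $\kappa$ and $\delta$ small, this sum exceeds $2n^{\omega-\epsilon}$. By Chebyshev's inequality, the probability of having fewer than $n^{\omega-\epsilon}$ peaks tends to zero. This event depends only on the observations with an endpoint within $n^{-\delta}$ of $z_0$, so (A.17) gives the same conclusion for the original sample.

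Combining the two steps with $\Pr(\mathcal D_n)\to1/2$, from Lemma A.4, proves the second statement of (ii). ∎
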